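\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bg}{\mathbf g}
\newcommand{\bn}{\mathbf n}
\newcommand{\bPsi}{\boldsymbol\Psi}
\newcommand{\bPhi}{\boldsymbol\Phi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nonlinear Stochastic Gradient Descent and Symmetric Noise:\\ A Short Proof of the High-probability Guarantees}
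\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the high-probability convergence theorem of Armacki et al.\ for nonlinear SGD under symmetric heavy-tailed noise. The central step is to show that the averaged nonlinear gradient is aligned with the true gradient. We subtract the nonlinearity of the noise alone, which has mean zero, and bound what remains by monotonicity. This takes one integral for component-wise maps and one use of the Cauchy--Schwarz inequality for joint maps. The smoothness and Azuma--Hoeffding inequalities then give the non-convex theorem with its explicit bounds, in all three step-size regimes. A few further lines give the later rate $\widetilde{\mathcal O}(t^{-1/2})$, as well as the guarantees for strongly convex costs and for non-symmetric mixtures. We also correct the published alignment constants for joint maps, and clarify in what sense the noise density has to be positive near zero.
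\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{eq:problem}
\min_{\bx\in\R^d} f(\bx),
\end{equation}
where $f$ is smooth and its gradient can be observed only with additive noise. In learning applications this noise can be heavy-tailed, and stochastic gradient descent (SGD) may then fail \citep{zhang}. A common remedy is to pass each noisy gradient through a bounded map, such as sign, clipping or normalization.

\citet{source} proved that a whole class of such methods converges with high probability when the noise is symmetric, even if it has no mean. Their main result, Theorem~1 of that paper, bounds the smallest squared gradient norm of a non-convex cost by $\widetilde{\mathcal O}(t^{-1/4})$. It rests on an \emph{alignment inequality}, a lower bound on the inner product between the true gradient and the mean of the nonlinear one. Our aim is to prove the inequality and the theorem from first principles, with as little machinery as possible.

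\paragraph{Literature Review.}
Nonlinear recursions under symmetric noise go back to \citet{polyak}. \citet{chen} analyze joint clipping, and \citet{jakovetic} treat the general class for strongly convex costs. To prove the alignment inequality, \citet{source} import a differentiability result of \citet{polyak} for component-wise maps. For joint maps they import an inequality of \citet{jakovetic} and combine it with a decomposition of the noise space. \citet{ldp} obtain large deviation and mean-square bounds in the same framework. The closest later work is \citet{sharp}, which improves the high-probability rate to $\widetilde{\mathcal O}(t^{-1/2})$ and also allows state-dependent noise. It adds an offset to the moment-generating function (MGF), following \citet{liu}, and uses a case analysis to compare the offset with the alignment term. Table~\ref{tab:comp} lists what replaces each of these steps here.

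Several of our ingredients are known. The descent recursion and the deterministic gradient bound are those of \citet{source}, and the martingale inequality that replaces their MGF computation is standard; compare \citet[Lemma~1]{li}. The matrix in our alignment bound is a damped, weighted version of the Hessian of the geometric median objective \citep{cardot}, for which \citet{minsker} prove a growth bound of similar shape. For the sharper rate and the last iterate we bound the noise by the running maximum of the optimality gap, as \citet{attia} do for AdaGrad; see \citet{harvey} for a related self-bounding argument. The part we believe to be new is the proof of the alignment inequality.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the proofs. The main theorem needs only the first three rows. The fourth row refers to \citet{sharp}, the others to \citet{source}.}
\label{tab:comp}
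\begin{tabularx}{\textwidth}{lXX}
\toprule
Step & Earlier proof & This paper\\
\midrule
Component-wise maps & Imported lemma, then a Taylor expansion & One integral\\
Joint maps & Imported lemma, three nested regions, cases on the size of the noise & One pointwise inequality, valid for all non-zero noise values\\
Non-convex bound & MGF recursion, partition of the iterations, Jensen's inequality & Azuma--Hoeffding; a minimum is at most an average\\
\midrule
Rate $\widetilde{\mathcal O}(t^{-1/2})$ & Offset MGF and case analysis & Lemma~\ref{lm:absorb}\\
Last iterate & Three more lemmas and an induction on the MGF & Lemma~\ref{lm:absorb} again\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Contributions.}
\begin{enumerate}
\item We prove the alignment inequality with explicit constants and no differentiation (Lemma~\ref{lm:align}), and deduce the main theorem of \citet{source} with its stated bounds (Theorem~\ref{thm:main}). The whole proof is in Appendix~\ref{app:main} and uses only two textbook facts.
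\item From the same one-step recursion we obtain the rate $\widetilde{\mathcal O}(t^{-1/2})$, and the corollary and remaining two theorems of \citet{source}.
\item We make two corrections to the alignment inequality of \citet{source}. For maps such as sign, a density that is ``positive around zero'' has to be understood as bounded below there, since the inequality can otherwise fail. For joint maps, the values given for its constants are not valid in general. Our theorems hold for \emph{every} valid choice of these constants.
\end{enumerate}

\paragraph{Paper Organization.}
Section~\ref{sec:framework} describes the methods, Section~\ref{sec:main} states the results and Section~\ref{sec:conclusion} concludes. The proofs and the two corrections are in the Appendix.

\paragraph{Notation.}
Vectors are bold, and $x_i$ is the $i$-th coordinate of $\bx$. Norms and inner products are Euclidean, and $[t]=\{1,\dots,t\}$. The failure probability is $\beta\in(0,1)$, and $\ell=\log(1/\beta)$.

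\section{Framework}\label{sec:framework}

Given a deterministic starting point $\bx_1$ and deterministic step-sizes $\alpha_k>0$, nonlinear SGD for \eqref{eq:problem} is the recursion
\begin{equation}\label{eq:update}
\bx_{k+1}=\bx_k-\alpha_k\bPsi(\bg_k+\bz_k),\qquad \bg_k=\nabla f(\bx_k).
\end{equation}
Throughout, the noise vectors $\bz_k$ are independent copies of a random vector $\bz$.

\begin{assump}\label{as:nonlin}
We have $\|\bPsi(\bx)\|\le C$ for all $\bx$. For some odd, non-decreasing $N:\R\to\R$ that is positive on $(0,\infty)$, the map $\bPsi$ is either
\begin{enumerate}
\item \emph{component-wise}: $\bPsi(\bx)=(N(x_1),\dots,N(x_d))$, or
\item \emph{joint}: $\bPsi(\bx)=N(\|\bx\|)\,\bx/\|\bx\|$, with $\bPsi(\mathbf 0)=\mathbf 0$.
\end{enumerate}
The two forms coincide when $d=1$, and we then count $\bPsi$ as component-wise.
\end{assump}

This class contains that of \citet[Assumption~1]{source}: in their notation, take $N=\mathcal N_1$ or $N(s)=s\,\mathcal N_2(|s|)$. Their $\mathcal N_1$ is positive on $(0,\infty)$ because it either jumps at zero or increases strictly near zero. In particular, sign, quantization, normalization and both kinds of clipping are included.

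\section{Theoretical Guarantees}\label{sec:main}

Subsection~\ref{subsec:prelim} collects the remaining assumptions. Subsection~\ref{subsec:results} treats symmetric noise, and Subsection~\ref{subsec:mixture} treats mixtures.

\subsection{Preliminaries}\label{subsec:prelim}

\begin{assump}\label{as:smooth}
The gradient of $f$ is $L$-Lipschitz, with $L>0$, and $f^\star=\inf f$ is finite.
\end{assump}

Let $\Delta=f(\bx_1)-f^\star$, and let $D$ be any number with $\|\bg_1\|^2\le L^2D$. If $f$ has stationary points, as \citet{source} assume, then the squared distance $D_{\mathcal X}$ from $\bx_1$ to the set of them is such a number. Some results also use the next condition.

\begin{assump}\label{as:cvx}
The cost $f$ is $\mu$-strongly convex for some $\mu>0$. Its minimizer is $\bx^\star$.
\end{assump}

\begin{assump}\label{as:noise}
The noise $\bz$ has an even density $P$. If $\bPsi$ is component-wise, there are also $p,r>0$ such that each marginal density is at least $p$ almost everywhere on $[-r,r]$.
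\end{assump}

\begin{remark}
The last condition holds, for instance, if $P$ is continuous and positive at the origin. \citet{source} ask that $P$ be positive at each point of a ball around the origin. Appendix~\ref{app:noise} shows that this is also enough, unless $\bPsi$ is component-wise and jumps at zero. In that case it can leave the constants in their theorem undefined.
\end{remark}

Let $\bPhi(\bx)=\E\,\bPsi(\bx+\bz)$. We call a pair $\eta_1,\eta_2>0$ \emph{admissible} if
\begin{equation}\label{eq:align}
\ip{\bPhi(\bx)}{\bx}\ge h(\|\bx\|)\quad\text{for all }\bx\in\R^d,\qquad\text{where } h(s)=\min\{\eta_1s,\eta_2s^2\}.
\end{equation}
This is the alignment inequality. Finally, put
\[
A_t=\sum_{k=1}^t\alpha_k,\qquad H_t=\frac1{A_t}\sum_{k=1}^t\alpha_k\,h(\|\bg_k\|).
\]

\subsection{Main Results}\label{subsec:results}

We first show that admissible pairs exist.

\begin{lemma}\label{lm:align}
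Under Assumptions~\ref{as:nonlin} and~\ref{as:noise}, the pair $(\eta_1,\eta_2)=(r\eta,\eta)$ is admissible, where $\eta>0$ is as follows.
\begin{enumerate}
\item If $\bPsi$ is component-wise, then $\eta=pN(r)$.
\item If $\bPsi$ is joint, then $r>0$ is arbitrary and $\eta$ is the smallest eigenvalue of
\[
Q=\E\left[\frac{N(\|\bz\|)}{2(r+\|\bz\|)}\left(I-\frac{\bz\bz^\top}{\|\bz\|^2}\right)\right].
\]
\end{enumerate}
\end{lemma}

This is the only use of Assumption~\ref{as:noise}. In the rest of this subsection, $(\eta_1,\eta_2)$ is the pair from Lemma~\ref{lm:align} or any other admissible pair.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:nonlin} and~\ref{as:smooth} hold, and let $\alpha_k=a(k+1)^{-\delta}$ with $a>0$ and $\delta\in(2/3,1)$. Write $T_q=(t+2)^q-2^q$ and
\[
R_1=(1-\delta)\left[\frac{\Delta+\ell}{a}+\frac{aLC^2(1/2+8LD)}{2\delta-1}\right],\qquad K=\frac{8a^3C^4L^2}{1-\delta},
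\]
\[
m_t=\frac{R_1}{T_{1-\delta}}+
\begin{cases}
K/\big((3-4\delta)\,T_{3\delta-2}\big), & \delta<3/4,\\
K\log(t+1)/T_{1/4}, & \delta=3/4,\\
K/\big((4\delta-3)\,T_{1-\delta}\big), & \delta>3/4.
\end{cases}
\]
Then, with probability at least $1-\beta$, simultaneously for all $t\ge1$,
\[
H_t\le m_t\qquad\text{and}\qquad \min_{k\in[t]}\|\nabla f(\bx_k)\|^2\le\max\left\{\frac{m_t}{\eta_2},\frac{m_t^2}{\eta_1^2}\right\}.
\]
\end{theorem}

\begin{remark}
In the notation of \citet[Theorem~1]{source}, with $D=D_{\mathcal X}$, the three values of $m_t$ are exactly
\[
\frac{R_1}{T_{1-\delta}}+\frac{R_2}{T_{3\delta-2}},\qquad \frac{R_3}{T_{1/4}},\qquad \frac{R_4}{T_{1-\delta}}.
\]
Each of their three bounds is at least $2m_t/\eta_2+2m_t^2/\eta_1^2$; for the first, use $(u+v)^2\le2u^2+2v^2$. Hence Theorem~\ref{thm:main} contains their theorem.
\end{remark}

\begin{example}
Let $\bPsi$ be joint, and let the coordinates of $\bz$ be independent with a common even density. Sign changes and permutations of coordinates show that $Q$ is a multiple of $I$, and taking the trace gives $\eta=\frac{d-1}{2d}\,\E\frac{N(\|\bz\|)}{r+\|\bz\|}$. For normalization, with $r$ a median of $\|\bz\|$, this yields $\eta_1\ge1/16$ and $\eta_2\ge1/(16r)$ in every dimension $d\ge2$.
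\end{example}

A small change in the proof handles arbitrary step-sizes.

\begin{theorem}\label{thm:sharp}
Let Assumptions~\ref{as:nonlin} and~\ref{as:smooth} hold. For any step-sizes and any $t\ge1$, with probability at least $1-\beta$, both inequalities of Theorem~\ref{thm:main} hold with $m_t$ replaced by
\[
\frac1{A_t}\Big(2\Delta+(1+4\ell)LC^2\sum_{k=1}^t\alpha_k^2\Big).
\]
\end{theorem}

\begin{remark}
For $\alpha_k=a(k+1)^{-1/2}$ and any $a>0$, this gives the rate $\widetilde{\mathcal O}(t^{-1/2})$, first obtained in high probability by \citet{sharp}.
\end{remark}

For strongly convex costs we recover Corollary~1 and Theorem~2 of \citet{source}. The first concerns the average $\widehat\bx_t=A_t^{-1}\sum_{k=1}^t\alpha_k\bx_k$, and the second the last iterate.

\begin{corollary}\label{cor:avg}
If Assumption~\ref{as:cvx} also holds, then on the event of Theorem~\ref{thm:main},
\[
\mu^2\|\widehat\bx_t-\bx^\star\|^2\le\max\{2m_t/\eta_2,\;4m_t^2/\eta_1^2\}.
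\]
\end{corollary}

\begin{theorem}\label{thm:last}
Let Assumptions~\ref{as:nonlin}--\ref{as:cvx} hold, and let $\alpha_k=a(k+1)^{-\delta}$ with $a>0$ and $\delta\in(1/2,1)$. There is $\gamma>0$ such that, almost surely,
\begin{equation}\label{eq:gamma}
\ip{\bPhi(\bg_k)}{\bg_k}\ge\gamma(k+2)^{\delta-1}\|\bg_k\|^2\qquad\text{for all }k\ge1.
\end{equation}
Take any such $\gamma$ and put $\zeta=\min\{2\delta-1,a\mu\gamma/2\}$. For each $t\ge1$, with probability at least $1-\beta$,
\[
\|\bx_{t+1}-\bx^\star\|^2=\mathcal O\big((1+\ell)(t+1)^{-\zeta}\big),
\]
with an implied constant independent of $t$ and $\beta$.
\end{theorem}

\subsection{Beyond Symmetric Noise}\label{subsec:mixture}

The next statement contains Theorem~3 of \citet{source}.

\begin{theorem}\label{thm:mix}
Let Assumptions~\ref{as:nonlin} and~\ref{as:smooth} hold, with $\alpha_k$ and $m_t$ as in Theorem~\ref{thm:main}. Let $\bz$ have density $(1-\lambda)P_1+\lambda P_2$, where $P_2$ is any density, $(\eta_1,\eta_2)$ is admissible for the density $P_1$, and $0<\lambda<\eta_1/(\eta_1+C)$. Then, with probability at least $1-\beta$, for all $t\ge1$,
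\[
\min_{k\in[t]}\|\nabla f(\bx_k)\|^2\le\max\left\{\frac{m_t}{(1-\lambda)\eta_2}+\frac{\lambda C\eta_1}{(1-\lambda)\eta_2^2},\;\frac{m_t^2}{((1-\lambda)\eta_1-\lambda C)^2}\right\}.
\]
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

The high-probability guarantees for nonlinear SGD come from three properties of $\bPsi$. Oddness, together with symmetry of the noise, gives $\E\,\bPsi(\bz)=\mathbf 0$. Monotonicity turns this into the alignment inequality. Boundedness makes the Azuma--Hoeffding inequality applicable. No differentiability of $\bPsi$ or $\bPhi$ is needed.

\appendix

\section{Introduction}

Appendix~\ref{app:facts} states the two standard facts we use, and Appendix~\ref{app:proofs} contains all the proofs. Appendix~\ref{app:noise} compares our noise assumption and constants with those of \citet{source}; no proof depends on it.

\section{Useful Facts}\label{app:facts}

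\begin{fact}[see \citealp{nesterov}]\label{fact:smooth}
Under Assumption~\ref{as:smooth},
\[
f(\by)\le f(\bx)+\ip{\nabla f(\bx)}{\by-\bx}+\tfrac L2\|\by-\bx\|^2.
\]
Taking $\by=\bx-\nabla f(\bx)/L$ gives $\|\nabla f(\bx)\|^2\le2L(f(\bx)-f^\star)$. Under Assumption~\ref{as:cvx}, we also have $\mu^2\|\bx-\bx^\star\|^2\le2\mu(f(\bx)-f^\star)\le\|\nabla f(\bx)\|^2$.
\end{fact}

\begin{fact}[Azuma--Hoeffding, uniform in time]\label{fact:azuma}
Let $(\F_k)$ be a filtration, let $e_k$ be $\F_{k+1}$-measurable, and let $\sigma_k\ge0$ be $\F_k$-measurable. Suppose that, given $\F_k$, the variable $e_k$ has mean zero and lies in an interval of length $2\sigma_k$. For each fixed $\theta>0$, with probability at least $1-\beta$,
\[
\sum_{k=1}^te_k\le\frac\ell\theta+\frac\theta2\sum_{k=1}^t\sigma_k^2\qquad\text{for all }t\ge1.
\]
\end{fact}

\begin{proof}
Hoeffding's lemma gives $\E[\exp(\theta e_k)\mid\F_k]\le\exp(\theta^2\sigma_k^2/2)$ \citep{hoeffding}. So $\exp\sum_{k\le t}(\theta e_k-\theta^2\sigma_k^2/2)$ is a non-negative supermartingale starting at $1$. The probability that such a process ever exceeds $1/\beta$ is at most $\beta$ \citep{ville}.
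\end{proof}

\section{Missing Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lm:align}]
Since $\bPsi$ is bounded and odd and $\bz$ is symmetric, $\E\,\bPsi(\bz)=\mathbf 0$. Therefore
\begin{equation}\label{eq:center}
\bPhi(\bx)=\E\big[\bPsi(\bx+\bz)-\bPsi(\bz)\big].
\end{equation}

\emph{Component-wise maps.} The $i$-th coordinate of $\bPhi(\bx)$ is $\phi_i(x_i)$, where $\phi_i(s)=\E N(s+z_i)$ is odd and non-decreasing. For $0\le s\le r$, the difference $N(s+u)-N(u)$ is non-negative for all $u$, so \eqref{eq:center} gives
\[
\phi_i(s)\ge p\int_{-r}^{r}\big[N(s+u)-N(u)\big]\,du=p\int_{r-s}^{r+s}N(u)\,du\ge pN(r)\,s=\eta s.
\]
The equality holds because $N$ is odd, and the last inequality keeps only the interval $[r,r+s]$. Hence $\phi_i(s)\ge\eta\min\{s,r\}$ for all $s\ge0$. For $\bx\ne\mathbf 0$, using $|x_i|\le\|\bx\|$, we get
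\begin{equation}\label{eq:sum}
\ip{\bPhi(\bx)}{\bx}=\sum_{i=1}^d|x_i|\,\phi_i(|x_i|)\ge\eta\sum_{i=1}^dx_i^2\min\Big\{1,\frac r{\|\bx\|}\Big\}=\eta\min\{\|\bx\|^2,r\|\bx\|\}.
\end{equation}

\emph{Joint maps.} Fix $\bx,\bz\ne\mathbf 0$, and put $\by=\bx+\bz$ and $\bn=\bz/\|\bz\|$. By Cauchy--Schwarz and then the monotonicity of $N$,
\[
\ip{\bPsi(\by)}{\bx}=\ip{\bPsi(\by)}{\by-\bz}\ge N(\|\by\|)\,(\|\by\|-\|\bz\|)\ge N(\|\bz\|)\,(\|\by\|-\|\bz\|).
\]
Subtract $\ip{\bPsi(\bz)}{\bx}=N(\|\bz\|)\,(\ip{\bn}{\by}-\|\bz\|)$, and use $\|\by\|+\ip{\bn}{\by}\le2(\|\bx\|+\|\bz\|)$:
\[
\ip{\bPsi(\by)-\bPsi(\bz)}{\bx}\ge N(\|\bz\|)\,\big(\|\by\|-\ip{\bn}{\by}\big)\ge N(\|\bz\|)\,\frac{\|\by\|^2-\ip{\bn}{\by}^2}{2(\|\bx\|+\|\bz\|)}.
\]
The numerator equals $\bx^\top(I-\bn\bn^\top)\bx$, because $\by-\bx$ is parallel to $\bn$. The denominator is at most $2(r+\|\bz\|)\max\{1,\|\bx\|/r\}$. Taking expectations and using \eqref{eq:center},
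\[
\ip{\bPhi(\bx)}{\bx}\ge\bx^\top Q\bx\,\min\Big\{1,\frac r{\|\bx\|}\Big\}\ge\eta\min\{\|\bx\|^2,r\|\bx\|\}.
\]
Finally, $d\ge2$ and $\bz$ has a density, so $\bz$ is almost surely not parallel to $\bx$. Thus $\bx^\top Q\bx>0$ for every $\bx\neq\mathbf 0$, and $\eta>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\F_k$ be generated by $\bz_1,\dots,\bz_{k-1}$, and put
\[
F_k=f(\bx_k)-f^\star,\qquad c_k=\tfrac12LC^2\alpha_k^2,\qquad e_k=\alpha_k\ip{\bPhi(\bg_k)-\bPsi(\bg_k+\bz_k)}{\bg_k}.
\]
Fact~\ref{fact:smooth} and \eqref{eq:update} give
\begin{equation}\label{eq:descent}
F_{k+1}\le F_k-\alpha_k\ip{\bPhi(\bg_k)}{\bg_k}+c_k+e_k.
\end{equation}
Since $\|\bPsi\|\le C$, the variables $e_k$ satisfy Fact~\ref{fact:azuma} with $\sigma_k=C\alpha_k\|\bg_k\|$. For the same reason $\|\bx_k-\bx_1\|\le CA_k$, so
\begin{equation}\label{eq:growth}
\|\bg_k\|\le L(\sqrt D+CA_k),
\end{equation}
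and $\sigma_k^2/2\le L^2C^2\alpha_k^2(D+C^2A_k^2)$. Sum \eqref{eq:descent}, drop $F_{t+1}\ge0$, and apply Fact~\ref{fact:azuma} with $\theta=1$. With probability at least $1-\beta$, for all $t$,
\begin{equation}\label{eq:total}
\sum_{k=1}^t\alpha_k\ip{\bPhi(\bg_k)}{\bg_k}\le\Delta+\ell+LC^2\big(\tfrac12+LD\big)\sum_{k=1}^t\alpha_k^2+L^2C^4\sum_{k=1}^t\alpha_k^2A_k^2.
\end{equation}

We now insert the step-sizes. Comparison with integrals gives
\[
\frac{aT_{1-\delta}}{1-\delta}\le A_t\le\frac{a(t+1)^{1-\delta}}{1-\delta},\qquad\sum_{k=1}^t\alpha_k^2\le\frac{a^2}{2\delta-1},\qquad\sum_{k=1}^t\alpha_k^2A_k^2\le\frac{a^4J_t}{(1-\delta)^2},
\]
where $J_t=\int_1^{t+1}s^{2-4\delta}\,ds$. In the three regimes, $J_t$ is at most $(t+2)^{3-4\delta}/(3-4\delta)$, $\log(t+1)$ and $1/(4\delta-3)$, respectively. In the first regime we also have $(t+2)^{3-4\delta}\,T_{3\delta-2}\le T_{1-\delta}$. Dividing \eqref{eq:total} by $A_t$ therefore yields
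\begin{equation}\label{eq:average}
\frac1{A_t}\sum_{k=1}^t\alpha_k\ip{\bPhi(\bg_k)}{\bg_k}\le\frac{R_1+KJ_t}{T_{1-\delta}}\le m_t.
\end{equation}
By \eqref{eq:align}, $H_t\le m_t$. So some $k\in[t]$ has $h(\|\bg_k\|)\le m_t$, which means that $\|\bg_k\|^2\le m_t/\eta_2$ or $\|\bg_k\|\le m_t/\eta_1$.
\end{proof}

The proof of the main theorem is now complete. The remaining subsections reuse its notation, together with \eqref{eq:descent} and \eqref{eq:growth}, which hold for any step-sizes.

\subsection{Proof of Theorem~\ref{thm:sharp}}

In place of \eqref{eq:growth} we use $\|\bg_k\|^2\le2LF_k$, that is,
\begin{equation}\label{eq:self}
\sigma_k^2\le4c_kF_k.
\end{equation}

\begin{lemma}\label{lm:absorb}
Let $e_k,\sigma_k$ be any sequences as in Fact~\ref{fact:azuma}, and let $c_k>0$ be any constants. Suppose that $Y_k\ge0$ satisfy $Y_{k+1}\le Y_k+c_k+e_k$ and $\sigma_k^2\le4c_kY_k$. Then for each $t$, with probability at least $1-\beta$,
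\[
Y_{t+1}\le2Y_1+2(1+4\ell)\sum_{k=1}^tc_k.
\]
\end{lemma}

\begin{proof}
Put $c=\sum_{k\le t}c_k$ and $Y=\max_{k\le t+1}Y_k$, so that $\sum_{k\le t}\sigma_k^2\le4cY$. On the event of Fact~\ref{fact:azuma} with $\theta=1/(4c)$, every partial sum of $e_1,\dots,e_t$ is at most $4c\ell+Y/2$. Hence $Y\le Y_1+c+4c\ell+Y/2$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By \eqref{eq:align}, \eqref{eq:descent} and \eqref{eq:self}, Lemma~\ref{lm:absorb} applies to $Y_k=F_k+\sum_{j<k}\alpha_jh(\|\bg_j\|)$. Since $Y_1=\Delta$ and $Y_{t+1}\ge A_tH_t$, this bounds $H_t$ as claimed. The bound on the smallest gradient follows as in Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:avg} and Theorem~\ref{thm:last}}

\begin{proof}[Proof of Corollary~\ref{cor:avg}]
The function $\bar h(s)=\eta_1\eta_2s^2/(\eta_1+\eta_2s)$ is convex and increasing on $[0,\infty)$, and $h/2\le\bar h\le h$. By Fact~\ref{fact:smooth}, $\mu\|\widehat\bx_t-\bx^\star\|\le A_t^{-1}\sum_{k\le t}\alpha_k\|\bg_k\|$. Jensen's inequality for $\bar h$ now gives $h(\mu\|\widehat\bx_t-\bx^\star\|)\le2H_t\le2m_t$.
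\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:last}]
By \eqref{eq:growth}, $\|\bg_k\|\le B(k+2)^{1-\delta}$ with $B=L(\sqrt D+aC/(1-\delta))$. So \eqref{eq:align} implies \eqref{eq:gamma} with $\gamma=\min\{\eta_2,\eta_1/B\}$.

Now take any $\gamma>0$ satisfying \eqref{eq:gamma}, and put $\kappa=2a\mu\gamma$. From \eqref{eq:descent} and $\|\bg_k\|^2\ge2\mu F_k$,
\[
F_{k+1}\le\Big(1-\frac{\kappa}{k+2}\Big)F_k+c_k+e_k.
\]
The increasing weights $w_k=(k+2)^\kappa$ satisfy $w_{k+1}(1-\frac\kappa{k+2})\le w_{k+1}\exp(-\frac{\kappa}{k+2})\le w_k$. Together with \eqref{eq:self}, this shows that Lemma~\ref{lm:absorb} applies to
\[
Y_k=w_kF_k,\qquad e_k'=w_{k+1}e_k,\qquad\sigma_k'=w_{k+1}\sigma_k,\qquad c_k'=c_kw_{k+1}^2/w_k.
\]
Since $\zeta\le2\delta-1$, we have $c_k'=\mathcal O(k^{\kappa-2\delta})=\mathcal O(k^{\kappa-\zeta-1})$. Since $\zeta<\kappa$, it follows that $\sum_{k\le t}c_k'=\mathcal O(t^{\kappa-\zeta})$. Dividing the conclusion of the lemma by $w_{t+1}$ gives $F_{t+1}=\mathcal O((1+\ell)(t+1)^{-\zeta})$. Finally, $\|\bx_{t+1}-\bx^\star\|^2\le2F_{t+1}/\mu$.
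\end{proof}

\subsection{Proof of Theorem~\ref{thm:mix}}

\begin{proof}
The derivation of \eqref{eq:average} used no property of the law of $\bz$. On its event, for every $t$, some $k\in[t]$ has $\ip{\bPhi(\bg_k)}{\bg_k}\le m_t$. Put $s=\|\bg_k\|$. Splitting $\bPhi$ according to the mixture gives
\[
(1-\lambda)h(s)-\lambda Cs\le m_t.
\]
If $s\le\eta_1/\eta_2$, then $(1-\lambda)\eta_2s^2\le m_t+\lambda C\eta_1/\eta_2$. Otherwise $((1-\lambda)\eta_1-\lambda C)s\le m_t$, and the coefficient of $s$ is positive by the condition on $\lambda$.
\end{proof}

\section{On the Noise Assumptions and the Constants}\label{app:noise}

\paragraph{Pointwise Positivity.}
Suppose that Assumptions~1 and~4 of \citet{source} hold as written, so that $P$ is even and positive at each point of a ball of radius $B_0$ around the origin. For joint maps, Lemma~\ref{lm:align} applies directly. For component-wise maps there are two situations.

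If $N$ is continuous at zero, an admissible pair still exists. Their conditions make $N$ non-constant and absolutely continuous on some compact interval in $(0,B_0)$. Indeed, $\mathcal N_1$ is piecewise differentiable and strictly increasing near zero. When $d=1$ and $N(s)=s\,\mathcal N_2(|s|)$, the function $N$ is locally Lipschitz on $(0,\infty)$ because $\mathcal N_2$ is non-increasing, and it rises from $N(0+)=0$. In both cases $N'>0$ on a subset of $(0,B_0)$ of positive measure. The marginal densities are positive there, so Fatou's lemma and \eqref{eq:center} give
\[
\liminf_{s\downarrow0}\frac{\phi_i(s)}s\ge\E N'(z_i)>0.
\]
Thus, for some $\eta,r>0$, we have $\phi_i(s)\ge\eta s$ on $[0,r]$ for all $i$, and \eqref{eq:sum} applies.

If $N$ jumps at zero, an admissible pair need not exist. Take $d=1$ and $N=\operatorname{sign}$. Let $P(z)=|z|$ for $0<|z|\le1$, let $P(0)=1$, and let $P$ vanish elsewhere. This density is even and positive on $[-1,1]$, but $x\,\Phi(x)=|x|^3$ on that interval, so \eqref{eq:align} fails for all $\eta_1,\eta_2>0$. The lower bound in Assumption~\ref{as:noise} excludes such densities. As Theorem~\ref{thm:main} holds for every admissible pair, it covers every case in which the constants of the original theorem exist.

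\paragraph{Values of the Constants.}
For component-wise maps, \citet{source} choose numbers $\phi'(0),\xi>0$ with $\phi_i(s)\ge\frac12\phi'(0)\min\{s,\xi\}$ for $s\ge0$. They then use $\eta_1=\phi'(0)\xi/(2\sqrt d)$ and $\eta_2=\phi'(0)/(2d)$. By \eqref{eq:sum}, this pair is admissible, and it remains so when the factors $\sqrt d$ and $d$ are removed.

For joint maps they state $\eta_1=P(\mathbf 0)\mathcal N_2(1)/2$ and $\eta_2=P(\mathbf 0)\mathcal N_2(1)$. This pair is not admissible in general. Letting $\|\bx\|\to\infty$ in \eqref{eq:align} forces $\eta_1\le C$, whereas $P(\mathbf 0)$ is arbitrarily large for Gaussian noise of small variance. The discrepancy comes from a step that bounds the probability of a set from below by the density value $P(\mathbf 0)$. Lemma~\ref{lm:align} supplies valid constants in their place.

\end{document}
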